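\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,titlesec}
\titleformat{\section}{\normalfont\large\bfseries}{\thesection}{1em}{\MakeUppercase}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\pt}{\texttt{sr}}
\newcommand{\ft}{\texttt{tr}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
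\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Minimax Scaling Laws for Transfer Learning in Classification:\\
Massart Noise Is Harder than Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression, fine-tuning one target-independent source estimator can give a better scaling exponent than is possible with either dataset alone. Shabanzadeh, Wu and Mondelli, who proved this, asked whether it remains true in classification. We answer the question for Gaussian halfspaces with bounded label noise. First, for arbitrary source and target covariances, which need not commute, we prove a lower bound for all learners that see both datasets. Fine-tuning a single source estimator matches it up to a subpolynomial factor. Next, for power-law spectra, we determine exactly when transfer improves the exponent. Unlike in regression, this can happen when the source sample is polynomially larger than the target sample. Finally, the exponent depends on the noise model. If the flip probability may drop below its nominal value at some inputs (Massart noise), the minimax risk can be polynomially larger than when it is constant (random noise), although the two exponents agree in the absence of shift. This separation is information-theoretic.
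\end{abstract}

\section{Introduction}

Many of the tasks on which pretrained models are reused are classification tasks \citep{kornblith2019}, and the benefit of pretraining is commonly summarized by a scaling law in the two sample sizes \citep{hernandez2021,zhang2024}. A basic question is whether pretraining and fine-tuning together can reach an exponent that neither dataset reaches by itself.

For regression the answer is known. Suppose that the source and target covariances have aligned eigenvalues $k^{-a}$ and $k^{-b}$, and that there are $n$ target and $n^\gamma$ source samples. \citet{wu2026data} showed that the joint minimax exponent beats both single-dataset exponents exactly when $b-a>1$ and $\gamma$ lies in an interval with upper endpoint $1$. \citet{swm2026} showed that the source data need not be retained. One ridge estimator, tuned without reference to the target, can be fine-tuned to the joint exponent throughout that interval. Their first open question is whether the improved exponent and the universal source estimator survive in classification.

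The regression arguments do not settle this. A sharp decision boundary is not a regular statistical model: the information lies in the few samples close to it, and how close they must be depends on the accuracy already reached. It also matters how the noise behaves on those samples.

In this paper, we study halfspaces with Gaussian inputs and labels flipped with probability in $[\eta-\omega,\eta]$. The case $\omega=0$ is random classification noise \citep{angluin1988}, which includes noiseless labels. The case $\omega=\eta$ is Massart noise \citep{massart2006}. Our contributions are the following.

\begin{itemize}[itemsep=1pt,leftmargin=*]
\item \textbf{A lower bound for every pair of covariances.} We define an explicit spectral quantity $\Psi$ and show that no learner with both datasets has worst-case excess error below $N^{-o(1)}\Psi$, where $N$ is the total sample size (Theorem~\ref{thm:lower}).

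\item \textbf{Universality of the source estimator.} One source estimator can be fine-tuned to error $O(\Psi\log^4N)$ for every target covariance, every target sample size and every $\omega$ (Theorem~\ref{thm:upper}). For power-law spectra, it can also be chosen to have the optimal exponent on the source task (Corollary~\ref{cor:aligned}).

\item \textbf{Scaling laws.} Transfer strictly improves the exponent if and only if $b-a>1$ (random noise) or $b-a>0$ (Massart noise), and $\gamma$ lies in an explicit interval. This interval always contains $\gamma=1$ in its interior (Theorem~\ref{thm:scaling}).

\item \textbf{A separation between noise models.} Whenever $b>a$ and the source improves on the target-only exponent, the Massart exponent is strictly smaller than the random-noise exponent. Every fixed $\omega>0$ causes the full loss.
\end{itemize}

\section{Related work}

\textbf{Transfer learning.}
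The closest works are \citet{swm2026} and \citet{wu2026data}, whose power-law model we adopt. The latter also characterizes the regression minimax risk for general covariances. \citet{wu2022power} gave earlier regression examples in which two-stage training saves samples. In classification, \citet{hanneke2019}, \citet{kpotufe2021} and \citet{cai2021} obtain minimax rates over classes of distribution pairs, and these rates have the order of the better single-dataset rate. \citet{hanneke2024} identify a faster regime by means of a strong modulus of transfer, which is the largest target excess risk of a predictor that is accurate on both domains. This modulus does not detect the gains found here. In our power-law model, perturbing the first coefficient changes both risks by comparable amounts, so the modulus is at least of the order of the better in-domain rate. For a single domain, \citet{cui2022} derive power-law learning curves for max-margin and ridge classifiers under Gaussian design.

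\textbf{Label noise.}
Massart noise is known to be harder than random noise computationally \citep{dk2020}. Statistically the two are usually equally hard. This holds, up to logarithms, for VC classes \citep{massart2006} and for drifting halfspaces \citep{ma2026}, and \citet{chandrasekaran2025} match the known guarantees of efficient algorithms under a margin condition. In community detection, \citet{moitra2016} showed that an apparently helpful adversary can move an information-theoretic threshold. We are not aware of an earlier polynomial statistical separation between the two noise models for Gaussian halfspaces.

\textbf{Techniques.}
Our lower bound matches Hermite coefficients along a hidden direction. This device comes from statistical-query lower bounds \citep{dk2020,dkktz2021} and is related to moment matching for nonsmooth functionals \citep{lepski1999}. We apply it just below the statistical resolution of the source sample, where it yields a bound for all algorithms. Our source estimator combines the special-regressor identity of \citet{lewbel2000} with the pilot-and-correction method for functionals of a boundary \citep{korostelev1993}. The fine-tuning routine is a variant of margin-based learning \citep{balcan2007,yan2017}, with the confidence boosting of Nemirovski and Yudin \citep[see][]{hsu2016}.

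\section{Problem setup}

We observe $m\ge1$ independent samples from a source domain ($\pt$) and $n\ge0$ from a target domain ($\ft$). An input is a pair $(x_0,x)\in\R\times\ell_2$. The two domains share the classifier
\[
f_\beta(x_0,x)=\sign(x_0+\ip{x}{\beta}),\qquad \|\beta\|\le1 .
\]
Fixing the coefficient of $x_0$ is the usual scale normalization for binary responses \citep{horowitz1992}. An ellipsoid constraint on $\beta$ reduces to the unit ball by rescaling coordinates.

\begin{assumption}\label{asm}
For $z\in\{\pt,\ft\}$, the variables $x_0\sim\cN(0,1)$ and $x\sim\cN(0,\Sigma_z)$ are independent, and $\Tr\Sigma_z\le B$ for a constant $B\ge1$. The label $y$ is $f_\beta(x_0,x)$, flipped with probability $\eta_z(x_0,x)\in[\eta-\omega,\eta]$. Here $0\le\omega\le\eta<1/2$, and the measurable functions $\eta_z$ are unknown.
\end{assumption}

Put $\kappa=1-2\eta$. The noise condition says that $\E[y\mid x_0,x]=\kappa_z(x_0,x)f_\beta(x_0,x)$ with $\kappa_z\in[\kappa,\kappa+2\omega]$. The excess target error of a classifier and the minimax risk are
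\[
\cR(f)=\P_\ft(f\ne y)-\P_\ft(f_\beta\ne y),\qquad
\cR^*(m,n)=\inf_{\hat f}\ \sup_{\|\beta\|\le1,\ \eta_\pt,\ \eta_\ft}\E\,\cR(\hat f).
\]
The infimum is over all measurable, possibly randomized, learners. They see both datasets, know $\Sigma_\pt,\Sigma_\ft,\eta,\omega$, and need not output a halfspace.

Write $\ip{v}{v'}_z=\ip{v}{\Sigma_zv'}$, with seminorm $\|\cdot\|_z$ and distance $\dist_z$. We will use
\begin{equation}\label{eq:geom}
\kappa\,\P_\ft(f\ne f_\beta)\le\cR(f)\le\P_\ft(f\ne f_\beta),\qquad
\frac{\|\beta-\beta'\|_\ft}{1+B}\le\pi\,\P_\ft(f_\beta\ne f_{\beta'})\le\|\beta-\beta'\|_\ft ,
\end{equation}
where only the third inequality requires $\|\beta'\|\le1$. To verify the second pair, note that its middle term is the angle between $(1,\Sigma_\ft^{1/2}\beta)$ and $(1,\Sigma_\ft^{1/2}\beta')$. The line through these points stays at distance at least $1$ from the origin. Hence the angle is at most $\|\beta-\beta'\|_\ft$, and the parallelogram they span has area at least $\|\beta-\beta'\|_\ft$.

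Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and $\eta$. In particular, they do not depend on $\omega$.

\section{Minimax risk for general covariances}

Let $\lambda_1^2\ge\lambda_2^2\ge\cdots$ be the eigenvalues of $\Sigma_\pt$, with eigenvectors $e_1,e_2,\dots$. The effective dimension and the resolution of the source sample are
\[
D=\min\{k\ge1:\lambda_{k+1}\le k/m\},\qquad \eps=D/m .
\]
The definition and the bound $\lambda_k^2\le B/k$ give
\begin{equation}\label{eq:D}
\lambda_{D+1}\le\eps,\qquad \lambda_D>(D-1)/m\ge\eps/2\ \text{ if }D\ge2,\qquad \eps\le Cm^{-1/3}.
\end{equation}
For an integer $K\ge1$, define
\begin{equation}\label{eq:w}
h_K=\eps\Big(\omega+\sqrt{K/D}\Big),\qquad
\|v\|_{(K)}^2=\|v\|^2+\frac{\|v\|_\pt^2}{h_K^2},\qquad
w_K=\max_{\dim V=K}\ \min_{0\ne v\in V}\frac{\|v\|_\ft}{\|v\|_{(K)}} .
\end{equation}
Thus $w_K^2$ is the $K$th eigenvalue of $\Sigma_\ft^{1/2}(I+h_K^{-2}\Sigma_\pt)^{-1}\Sigma_\ft^{1/2}$, and $w_K^2\le B/K$. With the convention $K/0=\infty$, the rate is
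\begin{equation}\label{eq:Psi}
\Psi=\max_{K\ge1}\ \min\Big\{\frac Kn,\ w_K\Big\}.
\end{equation}
Informally, the source sample determines $K$ prescribed coefficients to accuracy $h_K$ in the source norm. The width $w_K$ measures the remaining $K$-dimensional uncertainty in the target norm, and the target sample can reduce it to $K/n$.

\begin{theorem}[Lower bound for joint training]\label{thm:lower}
Let Assumption~\ref{asm} hold and put $N=m+n+2$. For every $\zeta\in(0,1)$ there is $c_\zeta>0$, depending only on $\zeta,B,\eta$, such that
\[
\cR^*(m,n)\ge c_\zeta\,N^{-\zeta}\,\Psi .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Its main point is the term $\omega\eps$ in $h_K$. We add to $\beta$ a random vector slightly too small for the source sample to locate. We then move the boundary in the directions that matter to the target, and adjust the flip probabilities to cancel the low-order Hermite coefficients of this move along the hidden vector. The source sample cannot detect what remains.

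\begin{theorem}[A universal source estimator]\label{thm:upper}
Let Assumption~\ref{asm} hold and put $N=m+n+2$. There is an estimator $\hat\beta_\pt\in\ell_2$, computed from the source sample and $(\Sigma_\pt,\eta,B)$ only, with the following property. For every $\Sigma_\ft$, $n$ and $\omega$, there are a deterministic linear projection $\Pi$ and a deterministic finite-dimensional subspace $F$ such that the one-pass routine of Lemma~\ref{lem:perceptron}, run on the target sample over $\Pi\hat\beta_\pt+F$, returns $\hat\beta_\ft$ with
\[
\sup_{\|\beta\|\le1,\ \eta_\pt,\ \eta_\ft}\E\,\cR(f_{\hat\beta_\ft})\le C\,\Psi\log^4N .
\]
When $F=\{0\}$, the output is $\Pi\hat\beta_\pt$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The pair $(\Pi,F)$ depends on the two covariances, the sample sizes and $\omega$, but the fine-tuning stage never sees the source sample. Together, the theorems give $\cR^*(m,n)=N^{\pm o(1)}\Psi$, uniformly over the covariances and $\omega$.

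\begin{remark}[Estimating one coefficient]
Take $\Sigma_\pt=I_d/d$, $\Sigma_\ft=e_1e_1^\top/d$, $n=0$ and $m\ge d^{3/2}$. Then $D=d$ and $\Psi\asymp(\omega d+\sqrt d)/m$. Up to factors $m^{o(1)}$, one standardized coefficient of a $d$-dimensional halfspace can therefore be estimated to accuracy $\sqrt d/m$ under random noise. Under Massart noise the best accuracy is $d/m$, the same as for the whole vector.
\end{remark}

\section{Scaling laws for transfer learning}

We specify the power-law model in Section~\ref{sec:model}, evaluate the minimax exponent in Section~\ref{sec:rates}, and simplify the two-stage procedure in Section~\ref{sec:ft}.

\subsection{Power-law model}\label{sec:model}

\citet{swm2026} use source eigenvalues $k^{-a}$, target eigenvalues $k^{-b}$, and an ellipsoid of the form $\sum_kk^{2s-b}\beta_k^2\le1$. After rescaling this ellipsoid to the unit ball, the model reads
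\begin{equation}\label{eq:power}
\Sigma_\pt=\diag(k^{-2\alpha}),\qquad\Sigma_\ft=\diag(k^{-2s}),\qquad \delta:=b-a=2(s-\alpha).
\end{equation}
We assume $\alpha,s>1/2$, which follows from their conditions $a,b>1$ and $2s>b$. We let $m\asymp n^\gamma$ with $\gamma>0$, and keep $\eta$ and $\omega$ fixed. In this section and in Appendix~\ref{app:scaling}, constants may also depend on $\alpha,s,\gamma,\omega$.

\subsection{Minimax rates}\label{sec:rates}

The noise model enters through one number:
\[
\delta_0=1\ \text{ if }\omega=0,\qquad\qquad \delta_0=0\ \text{ if }\omega>0 .
\]
Define
\[
\Gamma_\ft=\frac{s}{1+s},\qquad
\Gamma_\pt=\gamma\,\frac{2\alpha+\min\{\delta,\delta_0\}}{2(1+\alpha)},\qquad
\gamma_-=\frac{1+\alpha}{1+s},\qquad
\gamma_+=\frac{2(1+\alpha)}{2\alpha+\delta_0}.
\]

\begin{theorem}[Minimax scaling laws in classification]\label{thm:scaling}
Under Assumption~\ref{asm} and \eqref{eq:power}, the single-dataset risks are $\cR^*(0,n)=n^{-\Gamma_\ft+o(1)}$ and $\cR^*(m,0)=n^{-\Gamma_\pt+o(1)}$. The joint risk is $\cR^*(m,n)=n^{-\Gamma+o(1)}$, where
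\[
\Gamma=
\begin{cases}
\dfrac{\delta-\delta_0+2\gamma/\gamma_+}{\delta-\delta_0+2}, & \delta>\delta_0\ \text{ and }\ \gamma_-<\gamma<\gamma_+,\\[3mm]
\max\{\Gamma_\ft,\Gamma_\pt\}, & \text{otherwise.}
\end{cases}
\]
In the first case, $\Gamma>\max\{\Gamma_\ft,\Gamma_\pt\}$. If $\delta>0$ and $\gamma>\gamma_-$, then $\Gamma$ is strictly smaller for $\omega>0$ than for $\omega=0$. Otherwise the two values agree.
\end{theorem}

The proof is in Appendix~\ref{app:scaling}. When $\delta>\delta_0$ we have $\gamma_-<1<\gamma_+$, so the improved regime includes source samples polynomially larger than the target sample. Table~\ref{tab} evaluates the formulas for the spectra in the experiments of \citet{swm2026}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Noise & Improved range of $\gamma$ & $\Gamma_\ft$ & $\Gamma_\pt$ at $\gamma=1$ & $\Gamma$ at $\gamma=1$\\
\midrule
Random or none & $(0.565,\ 1.238)$ & $0.783$ & $0.808$ & $0.923$\\
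Massart & $(0.565,\ 1.625)$ & $0.783$ & $0.615$ & $0.872$\\
\bottomrule
\end{tabular}
\caption{Exponents for $a=2$, $b=6$, $s=3.6$. In regression, combining the datasets does not improve the exponent at $\gamma=1$.}
\label{tab}
\end{table}

The two thresholds have a simple explanation. The target weights the squared error in the $k$th standardized source coefficient by $k^{-\delta}$. Under random noise, the error is spread evenly over $D$ coefficients. Repairing the first few with target data then changes the exponent only if $\sum_kk^{-\delta}$ converges, as in regression. Under Massart noise, the adversary can place the whole error on the first coefficient that is not repaired, so any polynomial decay of the weights suffices. The improved range is wider under Massart noise because the source alone is less useful.

\begin{remark}[Pure covariate shift]
If $\delta\ne0$, the two input laws are mutually singular: $k^{-1}\sum_{j\le k}j^{2\alpha}x_j^2$ tends almost surely to $1$ on the source, and to $0$ or $\infty$ on the target. Any pair $(\eta_\pt,\eta_\ft)$ is then realized by a single flip function. Hence the lower bounds also hold when the two domains must share the conditional law of the label.
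\end{remark}

\begin{remark}[Comparison with regression]
The ridge and SGD estimators of \citet{swm2026} are linear in the labels. Lowering the noise variance at some inputs can only decrease their risk. Their exponent is therefore unaffected by the regression analogue of the Massart adversary.
\end{remark}

\subsection{Scaling laws for fine-tuning}\label{sec:ft}

In the power-law model, the projection in Theorem~\ref{thm:upper} can be applied once, before the target is known.

\begin{corollary}[One estimator for the source and for all targets]\label{cor:aligned}
Under \eqref{eq:power}, let $\beta_0$ be the truncation of $\hat\beta_\pt$ to its first $D$ coordinates. Its expected excess source error is $O(m^{-\alpha/(1+\alpha)}\log^2m)$, which has the optimal exponent. For every $s$, $\gamma$ and $\omega$, retraining its first $\lfloor n\Psi\rfloor$ coordinates by Lemma~\ref{lem:perceptron} gives expected excess target error $O(n^{-\Gamma}\log^4n)$.
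\end{corollary}

\section{Conclusions}

For Gaussian halfspaces with bounded noise, both phenomena of \citet{swm2026} persist. Transfer can improve the scaling exponent, and one source estimator serves all targets. The lower bound shows that the resulting exponents cannot be improved, even by joint training. It also shows that under covariance shift, the value of a source sample depends polynomially on how precisely its noise rate is specified.

\textbf{Future directions.} Our bounds leave a subpolynomial gap. Our procedure uses the covariances and the noise parameters, and we do not know whether an isotropic penalty centered at the source estimator attains the same rates. Non-Gaussian inputs, model shift, and flip probabilities that approach $1/2$ also remain open.

\clearpage
\appendix
\section*{Appendix}

\section{Proof of Theorem 1}\label{app:lower}

We first reduce the problem to recovering a vector of signs. We then bound the information that the data carry about these signs, in three cases.

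The argument uses only that $N\ge m+n$ and that $N$ exceeds a constant depending on $\zeta,B,\eta$. We may therefore enlarge $N$, at the cost of changing $c_\zeta$. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the covariances, $m$, $n$ and $\omega$. Assume $\Psi>0$ and put
\[
q=N^{-\zeta/3},\qquad \kappa_0=\kappa+\omega .
\]
Except where stated otherwise, we take $\kappa_\pt=\kappa_\ft=\kappa_0$.

\subsection{Reduction to an information bound}

Let $K$ attain the maximum in \eqref{eq:Psi}. Then
\begin{equation}\label{eq:K}
n\Psi\le K,\qquad w_K\ge\Psi,\qquad w_j\le\Psi\ \text{ for all }j>K .
\end{equation}
The last inequality holds because $j/n>\Psi\ge\min\{j/n,w_j\}$. Choose a $K$-dimensional space $V$ on which $\|v\|_\ft\ge\Psi\|v\|_{(K)}$, and a $\ft$-orthonormal basis $v_1,\dots,v_K$ of $V$. For $\sigma$ uniform on $\{\pm1\}^K$, let $\beta_\sigma=q^3\Psi K^{-1/2}\sum_j\sigma_jv_j$. Then
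\begin{equation}\label{eq:low}
\|\beta_\sigma\|_\ft=q^3\Psi,\qquad\|\beta_\sigma\|\le q^3,\qquad\|\beta_\sigma\|_\pt\le q^3h_K .
\end{equation}

\begin{lemma}[Sign recovery]\label{lem:fano}
Consider a random instance $(\beta,\eta_\pt,\eta_\ft)$ that is admissible with probability $1-o(1)$, and in which $\beta-\beta_\sigma$ is $\ft$-orthogonal to $V$. Suppose that the law of $(\sigma,\mathrm{data})$ is within $o(1)$ in total variation of that of a pair $(\sigma,\cZ)$ with mutual information $I(\sigma;\cZ)=o(K)$. Then $\cR^*(m,n)\ge cq^3\Psi$.
\end{lemma}

\begin{proof}
Put $\rho=q^3\Psi/(12\pi(1+B))$. Given a learner $\hat f$, choose $\hat\beta$ from a countable dense subset of the unit ball so that $\P_\ft(\hat f\ne f_{\hat\beta})$ is within $\rho$ of its infimum over the ball. Let $\hat\sigma_j=\sign\ip{\hat\beta}{v_j}_\ft$.

Suppose that the instance is admissible and $\P_\ft(\hat f\ne f_\beta)\le\rho$. Then $\P_\ft(f_{\hat\beta}\ne f_\beta)\le3\rho$, so $\|\hat\beta-\beta\|_\ft\le q^3\Psi/4$ by \eqref{eq:geom}. Each wrong sign contributes at least $q^6\Psi^2/K$ to $\|\hat\beta-\beta\|_\ft^2$. Hence at most $K/16$ signs are wrong.

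Let $p_1$ be the probability of at most $K/16$ wrong signs when this decoder is applied to $\cZ$. For a guess independent of $\sigma$, that probability is at most $e^{-K/3}$, by Hoeffding's inequality. Data processing for relative entropy gives $I(\sigma;\cZ)\ge p_1K/3-H(p_1)$, where $H$ is the binary entropy in nats. If $p_1\ge0.99$, the right side is at least $K/4$, a contradiction. Thus, with probability at least $0.01-o(1)$, the instance is admissible and $\cR(\hat f)\ge\kappa\rho$.
\end{proof}

\paragraph{Removing samples far from the boundary.}
In each case we choose deterministic $W_\pt,W_\ft$ such that $\|\beta\|_z\le W_z/\log N$ with probability $1-o(1)$. Call a sample from domain $z$ \emph{near} if $|x_0|\le W_z$, and \emph{far} otherwise. The numbers $J_z$ of near samples are binomial, with $\E J_\pt\le mW_\pt$ and $\E J_\ft\le nW_\ft$.

Outside an event of probability $o(1)+2Ne^{-(\log N)^2/2}$, every far sample has $f_\beta=\sign(x_0)$. Far samples will always have $\kappa_z=\kappa_0$. At a cost $o(1)$ in total variation, we therefore generate their labels with mean $\kappa_0\sign(x_0)$. After this replacement, the inputs and the far labels are jointly independent of the instance. Given the inputs, each near label has entropy at most $\log2$.

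\subsection{Many signs: $K\ge q^2D$}

Take $\beta=\beta_\sigma$, $W_\pt=q^3h_K\log N$ and $W_\ft=q^3\Psi\log N$. We have $mh_K\le D+\sqrt{KD}\le2K/q^2$. With \eqref{eq:K}, this gives
\[
I(\sigma;\cZ)\le\E(J_\pt+J_\ft)\le3qK\log N=o(K),
\]
and Lemma~\ref{lem:fano} applies.

\subsection{A hidden direction}

From now on $K<q^2D$, so $D>q^{-2}$. Let $j=\lceil D/4\rceil$. Then $j>K$ and $h_j\ge\eps/2$. By \eqref{eq:K} and the Courant--Fischer theorem, $\|v\|_\ft\le\Psi\|v\|_{(j)}$ on a subspace of codimension at most $j-1$. Intersect this subspace with $\Span(e_1,\dots,e_D)$, and with the orthogonal complements of $V$ for both $\ip{\cdot}{\cdot}_\pt$ and $\ip{\cdot}{\cdot}_\ft$. The result is a space $U$ of dimension $M\ge3D/4-2K\ge D/2$. By \eqref{eq:D},
\[
\|u\|\le2\|u\|_\pt/\eps,\qquad\|u\|_\ft\le3\Psi\|u\|_\pt/\eps\qquad(u\in U).
\]
Identify $(U,\|\cdot\|_\pt)$ with Euclidean $\R^M$, and write $u\cdot u'$ for its inner product. We take
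\[
\beta=\beta_\sigma+q\eps\,u,
\]
where $u\in U$ is random and independent of $\sigma$. If $\|u\|_\pt\le2$, then \eqref{eq:low} gives $\|\beta\|\le1$, $\|\beta\|_\pt\le3q\eps$ and $\|\beta\|_\ft\le7q\Psi$. Accordingly, let $W_\pt=3q\eps\log N$ and $W_\ft=7q\Psi\log N$. With $J_0=\sqrt q\,D\ge q^{-3/2}$, we have
\begin{equation}\label{eq:counts}
\E J_\pt\le3qD\log N,\qquad\E J_\ft\le7qK\log N=o(K),\qquad\P(J_\pt+J_\ft>J_0)\le2^{-J_0}.
\end{equation}
The last estimate is Chernoff's bound, since $J_0$ is at least six times the mean.

For a source input, define $g\in\R^M$ by $g\cdot v=\ip{x}{v}$ for all $v\in U$, and set
\[
t=\frac{x_0}{q\eps},\qquad\Delta=\frac{\ip{x}{\beta_\sigma}}{q\eps},\qquad\text{so that}\quad f_\beta=\sign(t+g\cdot u+\Delta).
\]
Given $\sigma$, the variables $t,g,\Delta$ are independent centered Gaussians, because $U$ is $\pt$-orthogonal to $V$. Moreover,
\begin{equation}\label{eq:Delta}
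g\sim\cN(0,I_M),\qquad\E[\Delta^2\mid\sigma]^{1/2}\le q^2\big(\omega+\sqrt{K/D}\big).
\end{equation}

\subsection{Nearly constant noise: $K<q^2D$ and $\omega\le\sqrt{K/D}$}

Take $u\sim\cN(0,I_M/M)$, so that $\P(\|u\|_\pt>2)\le e^{-M/2}=o(1)$. On the event $J_\pt>J_0$, replace the near source labels by $+1$. By \eqref{eq:counts}, this costs $o(1)$ in total variation.

On the complementary event, let $G$ be the $J_\pt\times M$ matrix whose rows are the vectors $g$ of the near source samples, and let $\boldsymbol\Delta$ collect their values of $\Delta$. Their labels are a randomized function of the inputs and of $Gu+\boldsymbol\Delta$. Given the inputs and $\sigma$, this vector has law $\cN(\boldsymbol\Delta,GG^\top/M)$. Conditional mutual information is at most the mean relative entropy to any reference law that does not depend on $\sigma$. With the reference $\cN(0,GG^\top/M)$, the information in the near source labels is at most
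\[
\tfrac12\,\E\Big[\one\{J_\pt\le J_0\}\,\boldsymbol\Delta^\top(GG^\top/M)^{-1}\boldsymbol\Delta\Big].
\]
Nearness depends only on $x_0$. Given $\sigma$ and all the values $x_0$, the matrix $G$ is therefore standard Gaussian and independent of $\boldsymbol\Delta$. The inverse Wishart formula gives $\E(GG^\top/M)^{-1}=\frac{M}{M-J_\pt-1}I\preceq2I$. By \eqref{eq:counts} and \eqref{eq:Delta}, the display is at most
\[
4q^4(K/D)\,\E J_\pt\le12q^5K\log N .
\]
By the chain rule, the near target labels add at most $\E J_\ft=o(K)$. Lemma~\ref{lem:fano} applies.

\subsection{Variable noise: $K<q^2D$ and $\omega>\sqrt{K/D}$}

Take $u$ uniform on the unit sphere of $\R^M$, and let $L=\lceil48/\zeta\rceil$, so that $q^{L/4}\le N^{-4}$.

\paragraph{Step 1: Choice of the flip probabilities.}
Let $\xi\sim\cN(0,1)$, and let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials. The matrix $(\E[H_i(\xi)H_j(\xi)\one\{|\xi|\le1\}])_{i,j<L}$ is invertible. Hence there are bounded functions $\psi_0,\dots,\psi_{L-1}$ with $\E[\psi_i(\xi)H_j(\xi)]=\one\{i=j\}$ for $i,j<L$. Define
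\begin{align*}
a_j(t,\Delta)&=\kappa_0\,\E_\xi\big[\big(\sign(t+\xi+\Delta)-\sign(t+\xi)\big)H_j(\xi)\big],\\
\mu_\Delta(t,\xi)&=\kappa_0\sign(t+\xi+\Delta)-\one\{|\Delta|\le q\omega\}\sum_{j<L}a_j(t,\Delta)\psi_j(\xi).
\end{align*}
The two signs in $a_j$ differ only on an interval of length $|\Delta|$, and the product of $H_j$ with the Gaussian density is bounded. Thus $|a_j|\le C_L|\Delta|$, and the subtracted term has absolute value at most $C_Lq\omega\le\omega$.

Give each near source label the conditional mean $\mu_\Delta(t,g\cdot u)$. This mean equals $\kappa_\pt f_\beta$ with $\kappa_\pt\in[\kappa_0-\omega,\kappa_0+\omega]=[\kappa,\kappa+2\omega]$, so the instance is admissible. Note that $\mu_0(t,\xi)=\kappa_0\sign(t+\xi)$. By construction, the function $r_{t,\Delta}=\mu_\Delta(t,\cdot)-\mu_0(t,\cdot)$ satisfies
\begin{equation}\label{eq:match}
|r_{t,\Delta}|\le2,\qquad\E[r_{t,\Delta}(\xi)H_j(\xi)]=0\quad\text{for }j<L\text{ and }|\Delta|\le q\omega .
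\end{equation}

\paragraph{Step 2: Changing one label at a time.}
Fix $\sigma$. For $0\le i\le m$, let $Q_i$ be the law of both datasets, averaged over $u$, when the near source labels with index at most $i$ use $\mu_0$ in place of $\mu_\Delta$. Far labels are replaced as before.

To compare $Q_{i-1}$ with $Q_i$, let $O$ consist of all source and target samples other than the $i$th source sample. The law of $(u,O)$ is the same in both experiments, and the $i$th source input is independent of $(u,O)$. Let $\nu_O$ be the posterior of $u$ given $O$, and let $(t,g,\Delta)$ refer to the $i$th source input. Since the label is binary,
\[
\mathrm{TV}(Q_{i-1},Q_i)\le\frac12\,\E\Big|\int r_{t,\Delta}(g\cdot u)\,\nu_O(du)\Big| .
\]
For unit vectors $u,u'$, we have $\E_g[H_j(g\cdot u)H_k(g\cdot u')]=\one\{j=k\}(u\cdot u')^j$. If $|\Delta|\le q\omega$, then \eqref{eq:match} and Parseval's identity give
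\[
\E_g\Big(\int r_{t,\Delta}(g\cdot u)\,\nu_O(du)\Big)^2\le4\iint|u\cdot u'|^L\,\nu_O(du)\,\nu_O(du') .
\]
By \eqref{eq:Delta}, the standard deviation of $\Delta$ is at most $2q^2\omega$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:hybrid}
\mathrm{TV}(Q_{i-1},Q_i)\le2e^{-1/(8q^2)}+\big(\E|u\cdot u'|^L\big)^{1/2},
\end{equation}
where $u,u'$ are conditionally independent draws from $\nu_O$.

\paragraph{Step 3: Two posterior draws are nearly orthogonal.}
Condition on the inputs and the far labels in $O$. This leaves $u$ with its uniform law $\nu$. Suppose that $O$ contains at most $J_0$ near samples. Their label vector $\mathbf y$ then takes at most $2^{J_0}$ values, and
\[
\P(\mathbf y)\,\nu_O(du)=\P(\mathbf y\mid u)\,\nu(du)\le\nu(du).
\]
For every fixed unit vector $u'$, the standard bound on spherical caps gives
\[
\nu\big(|u\cdot u'|>2q^{1/4}\big)\le2e^{-2M\sqrt q}\le2e^{-J_0}.
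\]
Integrate over $u'$, sum over $\mathbf y$, and use \eqref{eq:counts} for the excluded event. We obtain
\[
\P\big(|u\cdot u'|>2q^{1/4}\big)\le2(2/e)^{J_0}+2^{-J_0}\le N^{-4}.
\]
Therefore $\E|u\cdot u'|^L\le(2^L+1)N^{-4}$.

\paragraph{Step 4: Conclusion.}
Summing \eqref{eq:hybrid} over $i\le m\le N$ gives $\mathrm{TV}(Q_0,Q_m)\le C_L/N$ for every $\sigma$. Let $\cZ$ have law $Q_m$ given $\sigma$. In this experiment, the vector $u$, all inputs, all source labels and the far target labels are jointly independent of $\sigma$. Hence
\[
I(\sigma;\cZ)\le I(\sigma;\cZ,u)\le\E J_\ft=o(K),
\]
and Lemma~\ref{lem:fano} applies. The three cases are exhaustive and $q^3=N^{-\zeta}$, so Theorem~\ref{thm:lower} follows.\qed

\section{Proof of Theorem 2}\label{app:upper}

We first analyze a routine used in both stages. We then construct the source estimator, and finally choose $\Pi$ and $F$. Let $\varphi$ be the standard Gaussian density.

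\subsection{A localized perceptron}

\begin{lemma}[Learning over an affine subspace]\label{lem:perceptron}
Fix a domain $z$, a vector $\beta_0$, and a subspace $F$ with $\dim F\le J$, where $J\ge1$. Let $A=\dist_z(\beta-\beta_0,F)$. There is a one-pass routine that uses $\bar n\ge1$ samples from domain $z$, does not know $A$, and returns $\hat\beta\in\beta_0+F$ such that $\|\hat\beta-\beta\|_z\le A+3\sqrt B$ always, and
\[
\|\hat\beta-\beta\|_z\le C\Big(A+\frac{J\log(2\bar n)}{\bar n}\Big)
\]
with probability at least $1-\bar n^{-4}$.
\end{lemma}

\begin{proof}
Discard the directions of $F$ with zero seminorm, and choose a $z$-orthonormal basis $(v_k)$ of $F$. All distances and projections in this proof refer to $\|\cdot\|_z$. Let $\bar\beta$ and $b_0$ be the projections of $\beta$ and $0$ onto $\beta_0+F$. Then $\|\bar\beta-\beta\|_z=A$ and $\|\bar\beta-b_0\|_z\le\sqrt B$.

\emph{One run.} Let $c_1\le B^{-1/2}$ be a small constant. Given a center $b\in\beta_0+F$ and a radius $r\le\sqrt B$, set
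\[
W=c_1r,\qquad T=\lceil J/(c_1^3r)\rceil,\qquad\ell=r/\sqrt{WTJ}.
\]
Start at $\beta^{(1)}=b$. With a fresh sample $(x_0,x,y)$, let $\beta^{(i+1)}$ be the projection of
\[
\beta^{(i)}+\ell\,y\,\one\{|x_0+\ip{x}{\beta^{(i)}}|\le W\}\sum_k\ip{x}{v_k}v_k
\]
onto the ball of radius $r$ around $b$ in $\beta_0+F$. The run returns the average $\beta^{\rm av}$ of $\beta^{(1)},\dots,\beta^{(T)}$.

Suppose that $\|b-\bar\beta\|_z\le r$ and $A\le c_1r$. Then every iterate has seminorm at most $4\sqrt B$. Condition on $\beta^{(i)}$, and write $t=x_0+\ip{x}{\beta^{(i)}}$ and $\Delta=\ip{x}{\beta-\beta^{(i)}}$. We have
\[
\E[y\mid x_0,x]\,\Delta=\kappa_z\sign(t+\Delta)\,\Delta\ge\kappa|\Delta|-2|t| .
\]
Given $x$, the probability that $|t|\le W$ lies between $2W\varphi(1+|\ip{x}{\beta^{(i)}}|)$ and $W$. With probability at least $1/2$, both $|\Delta|\ge\|\beta-\beta^{(i)}\|_z/10$ and $|\ip{x}{\beta^{(i)}}|\le8\sqrt B$ hold. So there is $c_2>0$, depending only on $B$ and $\eta$, with
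\[
\E\big[y\,\one\{|t|\le W\}\ip{x}{\bar\beta-\beta^{(i)}}\big]\ge W\big(c_2\|\beta-\beta^{(i)}\|_z-2W-A\big).
\]
The update has expected squared seminorm at most $\ell^2WJ$. The projection does not increase the distance to $\bar\beta$. Thus
\[
\E\|\beta^{(i+1)}-\bar\beta\|_z^2\le\E\|\beta^{(i)}-\bar\beta\|_z^2-2\ell W\big(c_2\,\E\|\beta-\beta^{(i)}\|_z-3c_1r\big)+\ell^2WJ .
\]
Summing over $i$ and using convexity gives
\[
c_2\,\E\|\beta^{\rm av}-\beta\|_z\le3c_1r+r\sqrt{J/(WT)}\le4c_1r .
\]
Choose $c_1$ so that $(1+4/c_2)c_1\le1/60$. By Markov's inequality, $\|\beta^{\rm av}-\bar\beta\|_z\le r/6$ with probability at least $0.9$.

\emph{Epochs.} Let $r_j=2^{-j}\sqrt B$ and $R=\lceil16\log(2\bar n)\rceil$. Epoch $j=0,1,\dots$ makes $R$ independent runs with center $b_j$ and radius $r_j$. It takes as $b_{j+1}$ the first output that lies within $r_j/3$ of more than half of the outputs, and keeps $b_j$ if there is none.

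Suppose that $\|b_j-\bar\beta\|_z\le r_j$ and $A\le c_1r_j$. By Hoeffding's inequality, more than half of the outputs are within $r_j/6$ of $\bar\beta$, except with probability $e^{-0.32R}\le\bar n^{-5}$. In that event $\|b_{j+1}-\bar\beta\|_z\le r_j/2=r_{j+1}$.

Run as many complete epochs as the sample allows, say $j_*\le\bar n$, and return $b_{j_*}$. Epochs $0,\dots,j_*$ would need at most $CRJ/r_{j_*}$ samples, so $r_{j_*}\le CRJ/\bar n$. Let $j_1$ be the first index with $j_1=j_*$ or $c_1r_{j_1}<A$. With probability at least $1-\bar n^{-4}$, we have $\|b_{j_1}-\bar\beta\|_z\le r_{j_1}$. Epoch $j$ always moves the center by at most $r_j$. Hence $\|b_{j_*}-\beta\|_z\le A+3r_{j_1}$ on this event, and $\|b_{j_*}-\beta\|_z\le A+3r_0$ always.
\end{proof}

\subsection{The source estimator}

Let $p\le Bm^2$ be the number of indices with $\lambda_k>1/m$. For $k\le p$, put $\theta_k=\lambda_k\ip{\beta}{e_k}$ and $g_k=\ip{x}{e_k}/\lambda_k$. On the source domain, $g\sim\cN(0,I_p)$.

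\begin{proposition}[Bias and variance of the source estimator]\label{prop:source}
There is an estimator $\hat\theta\in\R^p$, computed from the source sample and $(\Sigma_\pt,\eta,B)$, such that for every positive semidefinite matrix $Q$,
\[
\E\,(\hat\theta-\theta)^\top Q(\hat\theta-\theta)\le C\eps^2\log^4(2m)\Big(\omega^2\|Q\|_{\rm op}+\frac{\Tr Q}{D}\Big).
\]
\end{proposition}

\begin{proof}
We have $\eps^2/D\ge m^{-2}$ and $\|\theta\|^2\le B$. So $\hat\theta=0$ suffices when $m$ is bounded by a constant. Assume that $m$ is large and $p\ge1$. By \eqref{eq:D}, $D\le p$ and $W:=\eps\log^2m\le1$.

\emph{Pilot.} Apply Lemma~\ref{lem:perceptron} to the first half of the sample, with $\beta_0=0$ and $F=\Span(e_1,\dots,e_D)$. Here $A\le\lambda_{D+1}\le\eps$. The output $\tilde\beta$ always satisfies $\|\tilde\beta\|_\pt\le C$. With probability at least $1-Cm^{-4}$,
\begin{equation}\label{eq:pilot}
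\|\tilde\beta-\beta\|_\pt\le C\eps\log m .
\end{equation}
Condition on $\tilde\beta$, and define $\tilde\theta\in\R^p$ by $\ip{x}{\tilde\beta}=g^\top\tilde\theta$.

\emph{Correction.} Let $\chi=\one\{|g^\top\tilde\theta|\le1\}$ and $t=x_0+g^\top\tilde\theta$. Define
\[
Y=\frac{y\,\chi\,\one\{|t|\le W\}}{2\kappa\,\varphi(x_0)},\qquad S=\E[\chi\,gg^\top],\qquad
\hat\theta=\tilde\theta+S^{-1}\,\overline{Yg},
\]
where the bar is the average over the second half of the sample. The matrix $S$ is known. It is diagonal in any orthonormal basis that contains the direction of $\tilde\theta$, and $\|\tilde\theta\|\le C$ gives $S\succeq cI$.

Let $\Delta=\ip{x}{\beta-\tilde\beta}$, and let $[\Delta]_W$ be its clipping to $[-W,W]$. The factor $1/\varphi(x_0)$ cancels the density of $x_0$, so
\[
\E[Y\mid x]=\frac{\chi}{2\kappa}\int_{-W}^W\kappa_\pt\sign(t+\Delta)\,dt=\chi\,[\Delta]_W+e(x),\qquad|e(x)|\le\frac{2\omega W}{\kappa}.
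\]
Also $\E[Y^2\mid x]\le CW$, because $|x_0|\le2$ whenever $Y\ne0$. The conditional covariance of $\hat\theta$ is therefore at most $(CW/m)I=(C\eps^2\log^2m/D)I$.

For the bias, note that $\Delta-g^\top(\theta-\tilde\theta)$ is centered and independent of $g$. Hence $\E[\chi\Delta g]=S(\theta-\tilde\theta)$. Bessel's inequality gives $\|\E[Xg]\|^2\le\E X^2$ for any square-integrable $X$. The squared conditional bias is thus at most
\[
C\big(\omega^2W^2+\E[\Delta^2\one\{|\Delta|>W\}]\big).
\]
On the event \eqref{eq:pilot}, $W$ is at least $c\log m$ standard deviations of $\Delta$, so the last expectation is at most $m^{-4}$. Otherwise it is at most $C$. Averaging over the pilot bounds the mean squared bias by $C(\omega^2W^2+m^{-4})$. The claim follows, since $m^{-4}\|Q\|_{\rm op}\le\eps^2\Tr Q/D$.
\end{proof}

We set $\hat\beta_\pt=\sum_{k\le p}\lambda_k^{-1}\hat\theta_ke_k$. Let $v_1,v_2,\dots$ be any deterministic $\pt$-orthonormal family in $\Span(e_1,\dots,e_p)$. The definition of $h_j$ gives $\omega^2\eps^2h_j^{-2}\le1$ and $\eps^2h_j^{-2}/D\le1/j$. Proposition~\ref{prop:source} therefore implies
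\begin{equation}\label{eq:weighted}
\E\sum_jh_j^{-2}\,\ip{\hat\beta_\pt-\beta}{v_j}_\pt^2\le C\log^5(2m).
\end{equation}

\subsection{Fine-tuning}

Let $K_0=\lfloor n\Psi\rfloor$. By \eqref{eq:Psi}, $w_j\le\Psi$ for every $j>K_0$. With $r_l=2^{-l}\sqrt B$ for $l\ge0$, define
\[
E_l=\Span\{e_k:k\le p,\ r_l/2<\lambda_k\le r_l\}.
\]
At most $C\log(2m)$ of these spaces are nonzero. Let $E_\infty$ be the orthogonal complement of their sum. Decompose $\beta=\beta^{[\infty]}+\sum_l\beta^{[l]}$ accordingly.

\paragraph{Step 1: The tail.}
Let $\Pi$ vanish on $E_\infty$. Since $h_j\ge1/m$ for all $j$, we have $\|\beta^{[\infty]}\|_{(K_0+1)}\le\sqrt2$. Let $F_\infty$ be spanned by the top $K_0$ eigenvectors of the form $\|\cdot\|_\ft^2$ relative to $\|\cdot\|_{(K_0+1)}^2$. Then
\[
\dist_\ft(\beta^{[\infty]},F_\infty)\le\sqrt2\,w_{K_0+1}\le\sqrt2\,\Psi .
\]

\paragraph{Step 2: One block.}
Choose a basis $(v_j)$ of $E_l$ that is $\pt$-orthonormal and $\ft$-orthogonal, with $\tau_j=\|v_j\|_\ft$ nonincreasing. On $\Span(v_1,\dots,v_j)$ we have $\|v\|_\ft\ge\tau_j\|v\|_\pt$ and $\|v\|_{(j)}\le3\|v\|_\pt/\min\{r_l,h_j\}$. By \eqref{eq:w},
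\[
\tau_j\min\{r_l,h_j\}\le3w_j\le3\Psi\qquad(j>K_0).
\]
Let $\Pi v_j=v_j$ if $h_j\le r_l$, and $\Pi v_j=0$ otherwise. Put $F_l=\Span\{v_j:j\le K_0\}$. Let $a_j$ and $\hat a_j$ be the coefficients of $\beta^{[l]}$ and $\hat\beta_\pt^{[l]}$ in this basis. Since $\sum_ja_j^2\le r_l^2$,
\begin{align*}
\dist_\ft\big(\beta^{[l]}-\Pi\hat\beta_\pt^{[l]},F_l\big)^2
&=\sum_{j>K_0,\ h_j>r_l}\tau_j^2a_j^2+\sum_{j>K_0,\ h_j\le r_l}\tau_j^2(\hat a_j-a_j)^2\\
&\le9\Psi^2\Big(1+\sum_jh_j^{-2}(\hat a_j-a_j)^2\Big).
\end{align*}
By \eqref{eq:weighted}, the expectation is at most $C\Psi^2\log^5(2m)$.

\paragraph{Step 3: Combining the blocks.}
Let $F=F_\infty+\sum_lF_l$ and $A=\dist_\ft(\beta-\Pi\hat\beta_\pt,F)$. The triangle inequality gives
\[
\E A\le C\Psi\log^{7/2}(2m),\qquad\dim F\le CK_0\log(2m).
\]
If $K_0=0$, then $F=\{0\}$ and the error of $\Pi\hat\beta_\pt$ equals $A$. Otherwise, apply Lemma~\ref{lem:perceptron} conditionally on the source sample. Since $n^{-4}\le K_0/n\le\Psi$,
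\[
\E\|\hat\beta_\ft-\beta\|_\ft\le C\Big(\E A+\frac{K_0\log(2m)\log(2n)}{n}+n^{-4}\Big)\le C\Psi\log^4N .
\]
Theorem~\ref{thm:upper} now follows from \eqref{eq:geom}.\qed

\section{Proofs of Theorem 3 and Corollary 1}\label{app:scaling}

\subsection{The widths}

Under \eqref{eq:power}, $D\asymp m^{1/(1+\alpha)}$ and $\eps\asymp D^{-\alpha}$. The width $w_K$ is the $K$th largest of the numbers
\[
\big(j^{2s}+h_K^{-2}j^{\delta}\big)^{-1/2}\asymp\min\{j^{-s},\,h_Kj^{-\delta/2}\},\qquad j\ge1 .
\]
We always have $w_K\le K^{-s}$. If $j>K\ge D$, then $h_K\ge\eps\ge j^{-\alpha}$, so the indices $K<j\le2K$ show that
\begin{equation}\label{eq:w1}
w_K\asymp K^{-s}\qquad(K\ge D).
\end{equation}
If $\delta\le0$ and $K\le D$, then $h_K\le2\eps$, and all the numbers above are $O(D^{-s})$. If $\delta>0$, they decrease in $j$, and
\begin{equation}\label{eq:w2}
w_K\asymp\min\{K^{-s},\,h_KK^{-\delta/2}\}\asymp\min\{K^{-s},\,D^{-s}(D/K)^{\bar\delta}\},\qquad\bar\delta:=\frac{\delta-\delta_0}{2}.
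\end{equation}
For $K\le D$, the last step uses $h_K\asymp\eps(K/D)^{\delta_0/2}$. For $K\ge D$, both sides have order $K^{-s}$, because $s-\bar\delta=\alpha+\delta_0/2>0$.

\subsection{Proof of Theorem~\ref{thm:scaling}}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to evaluate $\Psi$.

\paragraph{Target only.}
For $m=1$ we have $D=1$, so \eqref{eq:w1} gives $\Psi\asymp n^{-\Gamma_\ft}$. The lower bound follows from $\cR^*(0,n)\ge\cR^*(1,n)$. For the upper bound, $m=1$ gives $p=0$, so the procedure of Theorem~\ref{thm:upper} uses no source data.

\paragraph{The case $\delta\le\delta_0$.}
The estimates above give $w_K\lesssim\max\{K,D\}^{-s}$ for all $K$. Hence $\Psi\lesssim\min\{D^{-s},n^{-\Gamma_\ft}\}$. Taking $K=\lceil\max\{D,n^{1/(1+s)}\}\rceil$ in \eqref{eq:w1} gives the reverse inequality. Without target data, $\Psi=\max_Kw_K\asymp D^{-s}\asymp n^{-\Gamma_\pt}$. Thus $\Gamma=\max\{\Gamma_\ft,\Gamma_\pt\}$.

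\paragraph{The case $\delta>\delta_0$.}
Now $\bar\delta>0$, and \eqref{eq:w2} reads $w_K\asymp\min\{K^{-s},n^{-\Gamma_\pt}K^{-\bar\delta}\}$ with $\Gamma_\pt=\gamma/\gamma_+$. Without target data, $\Psi\asymp w_1\asymp n^{-\Gamma_\pt}$. With both datasets, writing $K=n^v$ gives
\begin{equation}\label{eq:three}
\Gamma=\min_{v\ge0}\max\{1-v,\ sv,\ \Gamma_\pt+\bar\delta v\}
=\max\Big\{\Gamma_\ft,\ \Gamma_\pt,\ \frac{\Gamma_\pt+\bar\delta}{1+\bar\delta}\Big\}.
\end{equation}
Indeed, if $\Gamma_\pt\ge1$, the minimum is at $v=0$. Otherwise it is at the first point where $1-v$ meets one of the two increasing functions.

The third term on the right of \eqref{eq:three} exceeds $\Gamma_\pt$ exactly when $\gamma<\gamma_+$. It is increasing in $\gamma$. At $\gamma=\gamma_-$ we have $\Gamma_\pt=(s-\bar\delta)/(1+s)$, and the third term equals $\Gamma_\ft$. This proves the formula for $\Gamma$ and the strict improvement.

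\paragraph{Comparison of the noise models.}
If $\delta\le0$, the formulas do not involve $\delta_0$. If $\gamma\le\gamma_-$, both exponents equal $\Gamma_\ft$. Suppose that $\delta>0$ and $\gamma>\gamma_-$, and put $\gamma'=\gamma/(1+\alpha)$. For $\omega>0$,
\[
\Gamma=\max\Big\{\alpha\gamma',\ \frac{\delta+2\alpha\gamma'}{\delta+2}\Big\}.
\]
The first term is strictly below the source-only exponent for $\omega=0$. The second is affine in $\gamma'$, has slope $2\alpha/(\delta+2)$, and equals $\Gamma_\ft$ at $\gamma=\gamma_-$. For $\omega=0$, the exponent is at least an affine function through the same point, with slope $s$ if $\delta\le1$ and $(2\alpha+1)/(\delta+1)$ if $\delta>1$. Both slopes are strictly larger.\qed

\subsection{Proof of Corollary~\ref{cor:aligned}}

Apply Proposition~\ref{prop:source} with $Q$ the projection onto the first $D$ coordinates. Together with $\lambda_{D+1}\le\eps$, it gives
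\begin{equation}\label{eq:src}
\E\|\beta_0-\beta\|_\pt^2\le C\eps^2\log^4(2m).
\end{equation}
This bounds the source error, by \eqref{eq:geom} applied to the source domain. The exponent is optimal by the target-only part of Theorem~\ref{thm:scaling} with $s=\alpha$.

Let $K_0=\lfloor n\Psi\rfloor$, $F=\Span(e_1,\dots,e_{K_0})$ and $A=\dist_\ft(\beta-\beta_0,F)$. Then
\[
A^2=\sum_{K_0<k\le D}k^{-\delta}(\hat\theta_k-\theta_k)^2+\sum_{k>\max\{K_0,D\}}k^{-2s}\beta_k^2 .
\]
Recall that $w_k\le\Psi$ for $k>K_0$. By \eqref{eq:w1}, the second sum is $O(\Psi^2)$. The first sum is empty unless $K_0<D$, so assume this.

If $\delta>0$, then \eqref{eq:w2} gives $k^{-\delta/2}h_k\asymp w_k\le\Psi$ for $K_0<k\le D$, and \eqref{eq:weighted} applies. If $\delta\le0$, then \eqref{eq:src} bounds the expectation of the first sum by $CD^{-2s}\log^4(2m)$, and $D^{-s}\asymp w_D\le\Psi$. In both cases $\E A^2\le C\Psi^2\log^5(2m)$. Lemma~\ref{lem:perceptron} completes the proof as in Step~3 of Appendix~\ref{app:upper}, since $\Psi\asymp n^{-\Gamma}$.\qed

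\end{document}
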